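\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{test}{Test}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Sequential tests and extrapolation: nearly parametric rates for well-posed subanalytic problems in stochastic derivative-free optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Near a quadratic minimum, comparing the noisy values of two points at distance $\delta$ takes of the order of $\delta^{-4}$ samples, even with a sequential test. The minimizer can be located more cheaply when the objective is highly smooth, but the known methods use difference formulas that break down at kinks and at hidden constraints.

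We show that smoothness across the solution is not needed. We work on a box of fixed dimension, with hidden constraints and Gaussian noise of known variance. Our method runs a random search driven by a sequential test, averages its iterates at several test accuracies, and extrapolates the averages. Suppose that the objective is globally subanalytic (for instance, semialgebraic) and that its sublevel sets have positive volume and shrink to one point. Then, with $N$ samples in expectation and with probability tending to one, the method finds the global minimizer and the optimal value to accuracy $N^{-1/2+o(1)}$. The objective may be nonconvex, nonsmooth, discontinuous, or degenerate, and the method is given no information about its structure. The guarantee is asymptotic for each fixed objective, and the exponent $1/2$ cannot be improved.

We also treat problems built from $C^p$ pieces, with $p\geq3$ known and a unique nondegenerate global minimizer. A second version of the method locates this minimizer at the rate $N^{-(p-1)/(2p)}$ in probability, uniformly under bounds on the problem data. This is the minimax rate of the smooth unconstrained problem. With a different sampling step, both results hold for all unbiased observations whose second moment has a known bound.
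\end{abstract}

\section{Introduction}\label{s1}

This paper is about the problem
\[
\min_{x\in\X}f(x),\qquad \X=[0,1]^n,
\]
where $f:\R^n\to\R\cup\{+\infty\}$ is a Borel function equal to $+\infty$ outside $\X$. The feasible set $\Omega=\{f<\infty\}$ is hidden: a query outside $\Omega$ reports a failure and nothing else. A query at $x\in\Omega$ returns
\begin{equation}\label{noise}
F(x,\xi)=f(x)+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2),
\end{equation}
where $\xi$ is independent of the past and $\sigma>0$ is known. Other noise is treated in Section~\ref{s23}. Every query counts as one sample. We write $f^*=\inf f$ and $S_t=\{x:f(x)\leq f^*+t\}$, and we assume throughout that the problem is well posed in the following sense.

\begin{assumption}\label{A1}
The value $f^*$ is finite, $\vol S_t>0$ for every $t>0$, and there is a point $x^*$ such that $\sup_{x\in S_t}\|x-x^*\|\to0$ as $t\downarrow0$.
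\end{assumption}

This holds, for example, when $\Omega$ is the closure of its interior and $f$ is continuous on $\Omega$ with a unique global minimizer.

We ask how many samples are needed to locate $x^*$ within distance $\delta$. If $f$ grows quadratically along some direction, a displacement of $\delta$ changes it by about $\delta^2$, and detecting this change takes of the order of $\delta^{-4}$ samples. A flatter minimum costs still more. By contrast, the mean of a random variable can be estimated to accuracy $\delta$ from $O(\delta^{-2})$ samples. Our main result is that this parametric cost is nearly attainable for every well-posed subanalytic problem.

\subsection{A brief literature review of rates for locating a noisy minimizer}\label{s11}

Stochastic direct-search methods traditionally draw $\Theta(\delta^{-4})$ samples at an iteration with stepsize $\delta$; see the survey~\cite{survey}. Ding, Rinaldi, and Vicente~\cite{DRV}, whose paper is our starting point, replace this fixed sample by a sequential test of Wald type~\cite{Wald}. For Gaussian noise they estimate its expected cost as $O(\delta^{-2-r})$ when the potential decrease is of order $\delta^r$. Near a quadratic minimum one has $r=2$, and the cost returns to $\delta^{-4}$. A related barrier is proved for a class of evolution strategies in~\cite{ACT}, and blind random search with growing samples is analyzed in~\cite{ZS}. Without further structure the barrier applies to every method: in the worst case, $\delta^{-4}$ samples are needed for strongly convex functions~\cite{JNR}, and $\delta^{-2\kappa}$ for convex functions with growth of order $\kappa$~\cite{RS}.

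Higher smoothness changes the picture. Fabian~\cite{Fabian} used high-order differences to approach the rate $N^{-1/2}$ with $N$ samples. For strongly convex functions of smoothness $p$, the minimax rate for the minimizer is $N^{-(p-1)/(2p)}$, by Chen~\cite{Chen} and Polyak and Tsybakov~\cite{PT}. Later work refined the dependence on the dimension~\cite{BP,ACPT} and attained the same rate by two-stage regression~\cite{BGZ}. These rates rest on a Taylor expansion of $f$ in a full neighborhood of $x^*$ and on strong curvature there. We know of no earlier method that attains them when the solution lies on an unknown kink or on a hidden boundary, or that approaches $N^{-1/2}$ at a degenerate minimum of unknown type.

Our ingredients have their own history. The logistic acceptance rule is due to Barker~\cite{Barker}. Ball, Branke, and Meisel~\cite{BBM} showed that sequential sampling of Gaussian observations can give simulated annealing exact detailed balance. Pincus~\cite{Pincus} expressed a unique global minimizer as a limit of Gibbs means. Extrapolation along a regularization path goes back to Fiacco and McCormick~\cite{FM}; see also Bach~\cite{Bach}. In econometrics, Jun, Pinkse, and Wan~\cite{JPW} obtained nearly parametric rates from bias-corrected Gibbs means when the population objective is smooth. Expansions of Laplace integrals in powers and logarithms are central to singular learning theory~\cite{Watanabe}. We derive the expansion that we need from a theorem of Comte, Lion, and Rolin~\cite{CLR}.

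\subsection{Our contribution}\label{s12}

In Section~\ref{s2}, we use the sequential test of~\cite{DRV} for estimation. After a correction for overshoot, its wrong decisions occur at exactly the rate that makes a random search sample the density proportional to $e^{-\lambda f}$. A test costs $O(\lambda^2)$ samples. The mean $m(\lambda)$ of this density can therefore be estimated very accurately from many cheap tests. We then recover $x^*=\lim_{\lambda\to\infty}m(\lambda)$ by extrapolation. This works because $m(\lambda)$ has a regular expansion in $\lambda$ even when $f$ has none in $x$.

In Section~\ref{s3}, we consider problems built from $C^p$ pieces, for a known $p\geq3$, with a unique nondegenerate global minimizer (Assumption~\ref{A2}). They include finite minimax problems and nonlinear programs with hidden constraints. Theorem~\ref{T1} shows that $O(\delta^{-2p/(p-1)})$ samples suffice for any fixed confidence level, with no logarithmic factor. For $p=3$ this is $O(\delta^{-3})$. The bound is uniform under bounds on the problem data. It matches the lower bound for smooth unconstrained problems, so such kinks and constraints do not change the minimax rate.

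In Section~\ref{s4}, we drop nondegeneracy and assume only that $f$ is well posed and globally subanalytic. Theorem~\ref{T2} shows that one algorithm, which knows only the noise level, estimates both $x^*$ and $f^*$ within
\[
N^{-1/2}\exp\bigl(\sqrt{\log N}\,\log\log N\bigr)
\]
with probability tending to one. Thus $\delta^{-2-o(1)}$ samples suffice in total. This statement concerns each fixed $f$ and is not uniform in $f$.

In both theorems the dimension is fixed, the budget $N$ is an expected number of samples, and accuracy means distance to $x^*$. The Appendix shows that neither exponent can be improved. Below, $c$ and $C$ denote positive constants that may change from line to line and never depend on $N$.

\section{Sequential testing framework for estimating the minimizer}\label{s2}

For $\lambda\geq1$, define
\[
w_\lambda=e^{-\lambda(f-f^*)},\qquad Z(\lambda)=\int w_\lambda\,dx,\qquad \pi_\lambda=\frac{w_\lambda}{Z(\lambda)},\qquad m(\lambda)=\int x\,\pi_\lambda(x)\,dx.
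\]
We have $0\leq w_\lambda\leq1$ and $0<Z(\lambda)\leq1$. We write $\pi_\lambda(\phi)$ for the mean of a function $\phi$ under $\pi_\lambda$.

\subsection{The sequential test and its acceptance probability}\label{s21}

Let $Y^1,Y^2,\ldots$ be independent Gaussian observations with unknown mean $\mu$ and variance $2\sigma^2$.

\begin{test}[A sequential test with parameter $\lambda$]\label{ST}
Draw the observations one at a time. Join consecutive partial sums, starting from $0$, by independent Brownian bridges of unit duration and variance parameter $2\sigma^2$. Stop drawing once the resulting path has met one of the levels $\pm\sigma^2\lambda$. Accept if it meets the lower level first, and reject otherwise.
\end{test}

Without the bridges, this is the test of~\cite{DRV} with accuracy parameter $1/(e\lambda)$. The bridges use no queries and no knowledge of $\mu$. They remove the overshoot and make the following classical formula exact.

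\begin{lemma}\label{L21}
Test~\ref{ST} accepts with probability $1/(1+e^{\lambda\mu})$. It uses at most $1+\sigma^2\lambda^2/2$ observations in expectation.
\end{lemma}

\begin{proof}
The path $B_t$ is a Brownian motion with drift $\mu$ and variance parameter $2\sigma^2$. Let $T$ be its exit time and $A$ the acceptance probability. For $\mu\neq0$, optional stopping of the martingale $e^{-\mu B_t/\sigma^2}$ gives $Ae^{\lambda\mu}+(1-A)e^{-\lambda\mu}=1$, so $A=1/(1+e^{\lambda\mu})$. Optional stopping of $B_t-\mu t$ gives
\[
E[T]=\frac{\sigma^2\lambda}{\mu}\tanh\frac{\lambda\mu}{2}\leq\frac{\sigma^2\lambda^2}{2}.
\]
For $\mu=0$ one has $A=1/2$ and $E[T]=\sigma^2\lambda^2/2$. The test draws $\lceil T\rceil$ observations.
\end{proof}

\subsection{Random search at a fixed test accuracy}\label{s22}

One stage of our method polls trial points from a density $q$ and applies Test~\ref{ST} to each of them.

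\begin{algo}[One stage, with inputs $\lambda$, $q$, and $K$]\label{Stage}\leavevmode
\begin{enumerate}
\item Draw $X_0$ from $q$.
\item For $k=1,\ldots,2K$, draw a trial point $X^+$ from $q$. If $X_{k-1}\notin\Omega$, accept it. If $X_{k-1}\in\Omega$ and $X^+\notin\Omega$, reject it. Otherwise apply Test~\ref{ST} to independent observations of
\[
Y=F(X^+,\xi)-F(X_{k-1},\xi')+\lambda^{-1}\log\frac{q(X^+)}{q(X_{k-1})}.
\]
Set $X_k=X^+$ after an acceptance and $X_k=X_{k-1}$ after a rejection.
\item For $K<k\leq2K$, let $\bar F_k$ be the mean of $\nu=\lceil\sigma^2\lambda^2\rceil$ new samples at $X_k$, and set $W_k=\exp(-\lambda\bar F_k-\lambda^2\sigma^2/(2\nu))$. Set $W_k=0$ if $X_k\notin\Omega$.
\item Return the averages $\hat\pi(\phi)=K^{-1}\sum_{k>K}\phi(X_k)$ and $\overline W=K^{-1}\sum_{k>K}W_k$.
\end{enumerate}
\end{algo}

The last term of $Y$ takes the place of the sufficient decrease threshold. The next lemma contains all that we use about a stage. Its proof is the standard minorization argument for independence samplers~\cite{MT}.

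\begin{lemma}\label{L22}
A stage uses at most $c_0\lambda^2K$ samples in expectation, where $c_0=8+3\sigma^2$. Suppose that $\rho\pi_\lambda\leq q$ everywhere, with $0<\rho\leq1$. Then, for $\phi\in L^2(\pi_\lambda)$ and $0<s\leq\sqrt{K\rho}$, each of the inequalities
\begin{equation}\label{stage}
|\hat\pi(\phi)-\pi_\lambda(\phi)|\leq s\sqrt{\frac{\pi_\lambda(\phi^2)}{K\rho}},\qquad
\Bigl|e^{\lambda f^*}\overline W-\frac{Z(2\lambda)}{Z(\lambda)}\Bigr|\leq\frac{s}{\sqrt{K\rho}}
\end{equation}
fails with probability at most $C/s^2$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
The feasibility checks cost at most $3K$ samples. By Lemma~\ref{L21}, the tests cost at most $2K(2+\sigma^2\lambda^2)$ in expectation. Step~3 costs at most $K(1+\sigma^2\lambda^2)$. This proves the first claim.

Let $\beta=\pi_\lambda/q\leq1/\rho$. By Lemma~\ref{L21}, a move from a feasible $x$ to $y$ is accepted with probability $\beta(y)/(\beta(x)+\beta(y))$. The transition kernel $P$ therefore satisfies detailed balance with respect to $\pi_\lambda$. From every $x$, feasible or not, the acceptance probability is at least $\rho\beta(y)/2$. Hence
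\[
P(x,\cdot)=\tfrac\rho2\,\pi_\lambda+\bigl(1-\tfrac\rho2\bigr)P'(x,\cdot)
\]
for a Markov kernel $P'$ that preserves $\pi_\lambda$. It follows that the law of $X_K$ is within total variation distance $e^{-K\rho/2}\leq2/s^2$ of $\pi_\lambda$, so we may assume that $X_K$ has law $\pi_\lambda$. Since $P'$ is a contraction of $L^2(\pi_\lambda)$, the covariance of $\phi(X_k)$ and $\phi(X_{k+i})$ is at most $(1-\rho/2)^i\pi_\lambda(\phi^2)$ in absolute value. Thus $\hat\pi(\phi)$ has variance at most $4\pi_\lambda(\phi^2)/(K\rho)$.

Given the iterates, the variables $e^{\lambda f^*}W_k$ are independent, with means $w_\lambda(X_k)$ and second moments at most $e$. So $e^{\lambda f^*}\overline W$ has mean $\pi_\lambda(w_\lambda)=Z(2\lambda)/Z(\lambda)$ and variance at most $4/(K\rho)+e/K$. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Beyond the Gaussian case}\label{s23}

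Suppose now, in place of~\eqref{noise}, that observations are independent and satisfy
\begin{equation}\label{noise2}
E[F(x,\xi)]=f(x),\qquad E[F(x,\xi)^2]\leq B^2\qquad(x\in\Omega)
\end{equation}
for a known $B>0$. The noise law may depend on $x$. In this case we replace the test by a weight, the Poisson estimator of~\cite{BPRF}. For $x\in\Omega$, draw a Poisson variable $\nu$ of mean $B^2\lambda^2$ and set
\[
W(x,\lambda)=\prod_{i=1}^{\nu}\Bigl(1-\frac{F(x,\xi^i)}{B^2\lambda}\Bigr).
\]
Set $W(x,\lambda)=0$ outside $\Omega$. A stage now draws $X_1,\ldots,X_K$ independently from $q$, forms $A_k=W(X_k,\lambda)/q(X_k)$ and $A_k'=W(X_k,2\lambda)/q(X_k)$, and returns
\[
\hat\pi(\phi)=\frac{\sum_kA_k\phi(X_k)}{\sum_kA_k},\qquad \overline W=\frac{\sum_kA'_k}{\sum_kA_k}.
\]

\begin{lemma}\label{L23}
Under~\eqref{noise2}, this stage satisfies Lemma~\ref{L22} with $c_0=1+5B^2$.
\end{lemma}

\begin{proof}
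The expected cost is at most $K(1+B^2\lambda^2+4B^2\lambda^2)$. The generating function of the Poisson law gives $E[W(x,\lambda)]=e^{-\lambda f(x)}$ and $E[W(x,\lambda)^2]\leq e^{1-2\lambda f(x)}$. Put
\[
U(\phi)=\frac{e^{\lambda f^*}}{KZ(\lambda)}\sum_kA_k\phi(X_k),\qquad U'=\frac{e^{2\lambda f^*}}{KZ(\lambda)}\sum_kA'_k.
\]
Their means are $\pi_\lambda(\phi)$ and $\pi_\lambda(w_\lambda)$. Since $\pi_\lambda/q\leq1/\rho$, their variances are at most $e\,\pi_\lambda(\phi^2)/(K\rho)$ and $e/(K\rho)$. Let $\tau=s/\sqrt{K\rho}\leq1$. Except with probability $C/s^2$, both $U(1)$ and $U'$ are within $\tau/4$ of their means, and $U(\phi)$ is within $\tau\pi_\lambda(\phi^2)^{1/2}/4$ of its mean. As $\hat\pi(\phi)=U(\phi)/U(1)$ and $e^{\lambda f^*}\overline W=U'/U(1)$, the inequalities~\eqref{stage} follow.
\end{proof}

The results of Sections~\ref{s3} and~\ref{s4} hold under either noise model, with the corresponding stage and constant $c_0$.

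\subsection{Stages and extrapolation weights}\label{s24}

Our algorithms run stages $j=0,\ldots,J$ with
\begin{equation}\label{budget}
\lambda=2^j,\qquad K=K_j=\bigl\lfloor 2^{-J-j-1}N/c_0\bigr\rfloor.
\end{equation}
The expected number of samples is then at most $\sum_jc_04^jK_j\leq N$. We denote the output of stage $j$ by $\hat\pi_j$ and $\overline W_j$, and we put $\hat m_j=\hat\pi_j(x)$. If an operation below is undefined, the algorithm stops with an arbitrary output.

Let $\Gamma$ be a list of $M$ positive exponents, possibly with repetitions. Its Richardson weights $\omega_j$ are defined by
\begin{equation}\label{R}
R(z)=\prod_{\gamma\in\Gamma}\frac{z-2^{-\gamma}}{1-2^{-\gamma}}=\sum_{j=0}^M\omega_jz^j.
\end{equation}
For every polynomial $P$ whose degree is less than the multiplicity of $\gamma$ in $\Gamma$, we have
\begin{equation}\label{kill}
\sum_j\omega_j=1,\qquad \sum_j\omega_jP(j)2^{-\gamma j}=0.
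\end{equation}
The second identity follows by applying $P(z\,d/dz)$ to $R$ at $z=2^{-\gamma}$.

\section{Convergence rate for piecewise smooth problems}\label{s3}

We describe the problem near $x^*$ by a normal form in the spirit of partial smoothness~\cite{Lewis}. It has $k$ sharp coordinates $u$ and $n-k$ smooth coordinates $v$.

\begin{assumption}\label{A2}
There are integers $p\geq3$ and $0\leq k\leq n$, a constant $L\geq1$, and an open ball $U\subset\R^k\times\R^{n-k}$ centered at $0$ with radius in $[1/L,1]$, such that the following hold.
\begin{enumerate}
\item[(i)] An injective map $\Phi:U\to\R^n$ and a function $g:U\to\R$ are of class $C^p$. Their derivatives of orders $1$ to $p$, and the inverse of $\Phi'$, are bounded by $L$. Moreover $\Phi(0)=x^*$, $g(0)=0$, and $\nabla g(0)=0$.
\item[(ii)] A Borel function $h:\R^k\to[0,\infty]$ is positively homogeneous with $h(0)=0$, and $\mathcal K\subset\R^{n-k}$ is a closed cone. The set $\{(u,v):h(u)\leq1,\ v\in\mathcal K,\ \|v\|\leq1\}$ has volume at least $1/L$.
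\item[(iii)] On $U$, the value $f(\Phi(u,v))$ is $f^*+h(u)+g(u,v)$ if $v\in\mathcal K$, and $+\infty$ otherwise.
\item[(iv)] On $U$, one has $f(\Phi(u,v))\geq f^*+(\|u\|+\|v\|^2)/L$. Outside $\Phi(U)$, one has $f\geq f^*+1/L$.
\end{enumerate}
\end{assumption}

A well-posed problem with $C^p$ data near $x^*$ satisfies this assumption, for some $L$, in each of the following cases.
\begin{itemize}
\item \emph{A smooth interior minimum} with positive definite Hessian. Take $k=0$.
\item \emph{A finite maximum} $f=\max_{0\leq i\leq k}f_i$ of active pieces with affinely independent gradients, positive multipliers $\theta_i$, and the second-order sufficient condition. Take $u_i=f_i-f_0$ and $h(u)=\max(0,u_1,\ldots,u_k)-\sum_{i\geq1}\theta_iu_i$, and let $g$ be the Lagrangian minus $f^*$.
\item \emph{A nonlinear program} with constraints $c_i\geq0$, linearly independent active gradients, and the second-order sufficient condition. Let $u$ list the constraints with positive multipliers $\theta_i$, and include the other active constraints in $v$. Take $h(u)=\sum\theta_iu_i$ for $u\geq0$ and $+\infty$ otherwise. Let $\mathcal K$ be the critical cone and $g$ the Lagrangian minus $f^*$. Strict complementarity is not required.
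\end{itemize}

The algorithm uses $p$ but no other part of the normal form. It learns the shape of the poll density from the previous stage.

\begin{algo}[Extrapolated search for smoothness $p$]\label{Alg1}\leavevmode
\begin{enumerate}
\item Set $J=\lfloor p^{-1}\log_2N\rfloor$, and let $q_0$ be uniform on $\X$.
\item For $j=0,\ldots,J$, run a stage with density $q_j$ and parameters~\eqref{budget}. Set $\hat\Sigma_j=\hat\pi_j(xx^\top)-\hat m_j\hat m_j^\top$, and let $q_{j+1}$ be the Cauchy density proportional to
\[
\bigl(1+(x-\hat m_j)^\top\hat\Sigma_j^{-1}(x-\hat m_j)\bigr)^{-(n+1)/2}.
\]
\item With the weights of $\Gamma=\{\frac12,\frac22,\ldots,\frac{p-2}2\}$, return $\hat x=\sum_{j=0}^{p-2}\omega_j\hat m_{J-p+2+j}$.
\end{enumerate}
\end{algo}

In this section, constants depend only on $n$, $p$, $L$, and $c_0$. The first lemma says that $\pi_\lambda$ has width $\lambda^{-1}$ in the sharp directions and $\lambda^{-1/2}$ in the others. Define
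\[
D_\lambda=\Phi'(0)\operatorname{diag}\bigl(\lambda^{-1}I_k,\lambda^{-1/2}I_{n-k}\bigr).
\]

\begin{lemma}\label{L31}
Let Assumption~\ref{A2} hold and $\lambda\geq1$. Then $Z(\lambda)\geq c\lambda^{-(n+k)/2}$. Under $\pi_\lambda$, the vector $\eta=D_\lambda^{-1}(x-x^*)$ has a density bounded by $Ce^{-c\|\eta\|}$.
\end{lemma}

\begin{proof}
Condition (iv), applied to $(tu,0)$ with $t\downarrow0$, gives $h(u)\geq\|u\|/L$. For a small constant $c$, the set
\[
\{(u,v):h(u)\leq c/\lambda,\ v\in\mathcal K,\ \|v\|^2\leq c/\lambda\}
\]
therefore lies in $U$, and $h+g\leq1/\lambda$ on it. By (ii) and homogeneity, its volume is at least $(c/\lambda)^{(n+k)/2}/L$. Since $|\det\Phi'|\geq L^{-n}$, the bound on $Z(\lambda)$ follows.

Let $x\in\Omega$ and $\Delta=f(x)-f^*$. If $x=\Phi(u,v)$, then $\|u\|+\|v\|^2\leq L\Delta$, and Taylor's theorem gives $\Phi'(0)^{-1}(x-x^*)=(u,v)+O(\Delta)$. Hence $\|\eta\|\leq C(1+\lambda\Delta)$. If $x\notin\Phi(U)$, then $\Delta\geq1/L$ and $\|\eta\|\leq C\lambda$, so the same inequality holds. The density of $\eta$ is $|\det D_\lambda|e^{-\lambda\Delta}/Z(\lambda)$, which is thus at most $Ce^{-c\|\eta\|}$.
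\end{proof}

The next lemma is the reason why extrapolation works. Homogeneity removes all dependence on $\lambda$ from the nonsmooth part of $f$, so that this part is never differentiated.

\begin{lemma}\label{L32}
Let Assumption~\ref{A2} hold. There are vectors $e_1,\ldots,e_{p-2}$ such that, for $\lambda\geq1$,
\[
\Bigl\|m(\lambda)-x^*-\sum_{i=1}^{p-2}e_i\lambda^{-i/2}\Bigr\|\leq C\lambda^{-(p-1)/2}.
\]
\end{lemma}

\begin{proof}
Put $s=\lambda^{-1/2}$, and let $\phi$ be either $1$ or a coordinate of $(x-x^*)/s$. Consider $I_\phi(s)=s^{-(n+k)}\int\phi\,w_\lambda\,dx$. By (iv), the complement of $\Phi(U)$ contributes $O(e^{-c/s^2})$. On $\Phi(U)$, substitute $x=\Phi(s^2a,sb)$. The remaining integral is that of
\begin{equation}\label{integrand}
\phi_s(a,b)\,\bigl|\det\Phi'(s^2a,sb)\bigr|\,e^{-h(a)-g_s(a,b)},\qquad g_s(a,b)=s^{-2}g(s^2a,sb),
\end{equation}
over the pairs with $h(a)<\infty$, $b\in\mathcal K$, and $(s^2a,sb)\in U$. Here $\phi_s$ is $1$ or a coordinate of $s^{-1}(\Phi(s^2a,sb)-x^*)$.

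Fix such a pair and let $t\in[0,s]$, so that $(t^2a,tb)\in U$. The function $\psi(t)=g(t^2a,tb)$ is $C^p$, and $\psi(0)=\psi'(0)=0$. Hence $g_t=\int_0^1(1-\tau)\psi''(\tau t)\,d\tau$ is $C^{p-2}$ in $t$. In the same way, $\phi_t$ and the determinant are $C^{p-1}$ in $t$. These functions and their derivatives up to order $p-2$ are bounded by $C(1+\|a\|+\|b\|)^C$. Condition (iv) gives
\[
h(a)+g_t(a,b)\geq(\|a\|+\|b\|^2)/L\qquad(0\leq t\leq s).
\]
It follows that~\eqref{integrand} and its derivatives in $s$ up to order $p-2$ are bounded by $Ce^{-c(\|a\|+\|b\|^2)}$ on the whole interval.

We may thus expand~\eqref{integrand} at $s=0$ to order $p-3$ and integrate, with remainder $O(s^{p-2})$. The Taylor coefficients obey the same bound for all $a$ with $h(a)<\infty$ and all $b\in\mathcal K$. Dropping the restriction $(s^2a,sb)\in U$ changes their integrals by $O(e^{-c/s^2})$. So $I_\phi(s)$ is a polynomial in $s$ of degree at most $p-3$, with bounded coefficients, plus $O(s^{p-2})$. By Lemma~\ref{L31}, $I_1(s)\geq c$. The coordinates of $(m(\lambda)-x^*)/s$ are the quotients $I_\phi/I_1$, and they therefore have expansions of the same form.
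\end{proof}

It remains to show that the learned poll densities keep every stage efficient.

\begin{lemma}\label{L33}
Let Assumption~\ref{A2} hold. There is a constant $\rho_*>0$ such that, for $N\geq C$ and with probability at least $1-CN^{2/p-1}$, Algorithm~\ref{Alg1} has $\rho_*\pi_{2^j}\leq q_j$ for all $j\leq J$.
\end{lemma}

\begin{proof}
At stage $j$, use the coordinates $\eta$ of Lemma~\ref{L31} with $\lambda=2^j$. In these coordinates, $\pi_{2^j}$ has bounded fourth moments, and its one-dimensional marginals have bounded densities. So there is a constant $C_1$ such that its mean has norm at most $C_1$ and its covariance has eigenvalues in $[1/C_1,C_1]$. Call stage $j$ good if $\hat m_j$ and $\hat\Sigma_j$, expressed in these coordinates, satisfy the same bounds with $2C_1$.

The coordinates of consecutive stages differ by a diagonal scaling with entries in $[1,2]$. Hence, after a good stage, $q_{j+1}$ is at least $c(1+\|\eta\|)^{-n-1}$ in the next coordinates. By Lemma~\ref{L31}, $\rho_*\pi_{2^{j+1}}\leq q_{j+1}$ for a constant $\rho_*$. For $j=0$ the inequality holds as soon as $\rho_*\leq Z(1)$.

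Now condition on the earlier stages and suppose that $\rho_*\pi_{2^j}\leq q_j$. Apply~\eqref{stage} to the functions $\eta_i$ and $\eta_i\eta_l$, with $s=c\sqrt{K_j\rho_*}$ and $c$ small. This shows that stage $j$ is good except with probability $C/K_j$. Since $K_j\geq cN^{1-2/p}2^{J-j}$, these probabilities sum to at most $CN^{2/p-1}$.
\end{proof}

We can now bound the error of Algorithm~\ref{Alg1}.

\begin{theorem}\label{T1}
Let Assumption~\ref{A2} hold, and let the noise satisfy~\eqref{noise} or~\eqref{noise2}. There is a constant $C$, depending only on $n$, $p$, $L$, and $c_0$, with the following property. For all $N\geq C$ and $s\geq1$, Algorithm~\ref{Alg1} uses at most $N$ samples in expectation, and
\[
P\Bigl(\|\hat x-x^*\|>Cs\,N^{-\frac{p-1}{2p}}\Bigr)\leq C\bigl(s^{-2}+N^{2/p-1}\bigr).
\]
\end{theorem}

\begin{proof}
By monotonicity in $s$, it suffices to consider $s\leq cN^{1/2-1/p}$. In each of the last $p-1$ stages, $K_j\geq cN4^{-J}$, and Lemma~\ref{L31} gives $\pi_{2^j}(\|x-x^*\|^2)\leq C2^{-J}$. Apply~\eqref{stage} to the coordinates of $x-x^*$, conditionally on the earlier stages, and use Lemma~\ref{L33}. Except with probability $C(s^{-2}+N^{2/p-1})$, all these stages satisfy
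\[
\|\hat m_j-m(2^j)\|\leq Cs\sqrt{2^J/N}.
\]
By~\eqref{kill} and Lemma~\ref{L32}, the extrapolation of the exact means $m(2^j)$ is within $C2^{-J(p-1)/2}$ of $x^*$. The weights depend only on $p$, and $N^{1/p}/2<2^J\leq N^{1/p}$. Adding the two errors proves the theorem.
\end{proof}

\section{Convergence rate for subanalytic problems}\label{s4}

We now replace the normal form by a purely qualitative hypothesis.

\begin{assumption}\label{A3}
The graph of $f$ over $\Omega$ is globally subanalytic.
\end{assumption}

The globally subanalytic sets form the smallest family that contains the semialgebraic sets and the graphs of real-analytic functions restricted to compact boxes, and that is closed under finite unions, complements, products, and projections~\cite{vdD}. The assumption thus allows any objective and constraints built from such functions by finitely many arithmetic operations, roots, maxima, branchings, compositions, and partial minimizations. We use two published facts.
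\begin{enumerate}
\item[(F1)] A globally subanalytic function of $t>0$ is given, for small $t$, by a convergent Puiseux series $\sum_{i\geq i_0}c_it^{i/\ell}$, with integers $i_0$ and $\ell\geq1$~\cite{vdD}.
\item[(F2)] If $E\subset\R\times\R^{n'}$ is globally subanalytic with bounded fibers $E_t$, then $\vol E_t$ is a finite sum of products of globally subanalytic functions of $t$ and logarithms of positive globally subanalytic functions of $t$~\cite{CLR,CM}.
\end{enumerate}

The first lemma gives the expansion to be extrapolated. Its order $r$ will grow with $N$, so we track the dependence of the remainder on $r$. In this section, constants may depend on $f$ and $c_0$.

\begin{lemma}\label{L41}
Let Assumptions~\ref{A1} and~\ref{A3} hold. There are integers $\ell,d\geq1$ and a positive multiple $\alpha$ of $1/\ell$ such that the sequences
\[
b_j=2^{\alpha j}Z(2^j),\qquad a_j=b_j\bigl(m(2^j)-x^*\bigr)
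\]
satisfy, for all integers $r\geq1$ and $j\geq0$,
\begin{equation}\label{exp}
\Bigl|b_j-\sum_{i=0}^{\ell r}P_i(j)2^{-ij/\ell}\Bigr|+\Bigl\|a_j-\sum_{i=1}^{\ell r}\tilde P_i(j)2^{-ij/\ell}\Bigr\|\leq(Cr)^r2^{-rj}.
\end{equation}
Here $P_i$ and $\tilde P_i$ are scalar and vector polynomials of degree less than $d$, independent of $r$, and $P_0$ has a positive leading coefficient.
\end{lemma}

\begin{proof}
Put $V_0(t)=\vol S_t$ and $V_l(t)=\int_{S_t}(x_l-x^*_l)\,dx$ for $1\leq l\leq n$. The integral $\int_{S_t}x_l\,dx$ is the volume of $\{(x,y):x\in S_t,\ 0\leq y\leq x_l\}$. By (F1) and (F2), each $V_l$ is therefore, for small $t$, a polynomial in $\log t$ whose coefficients are convergent Puiseux series. Choose a common denominator $\ell$ and a strict bound $d$ on the degrees.

Let $\alpha$ be the least exponent of $t$ in $V_0$. It exists and is positive, because $V_0(t)>0$ and $V_0(t)\to0$. The function $\sup_{x\in S_t}\|x-x^*\|$ is globally subanalytic and tends to zero, so it is $O(t^\gamma)$ for some $\gamma>0$. Thus $V_l=O(t^\gamma V_0)$ for $l\geq1$, and these functions contain only exponents greater than $\alpha$. For each $V=V_l$ we obtain
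\[
V(t)=\sum_{i\geq0}t^{\alpha+i/\ell}p_i(\log t)\qquad(0<t\leq t_0),
\]
where the coefficients of $p_i$ are bounded by $C^{i+1}$, and $p_0=0$ if $l\geq1$. Decrease $t_0<1$ so that $Ct_0^{1/\ell}\leq1/2$.

We claim that, for all $t>0$,
\begin{equation}\label{trunc}
\Bigl|V(t)-\sum_{i=0}^{\ell r}t^{\alpha+i/\ell}p_i(\log t)\Bigr|\leq C^r\bigl(t^{\alpha+r}+t^{\alpha+r+1}\bigr).
\end{equation}
For $t\leq t_0$, sum the geometric tail and use its spare factor $t^{1/\ell}$ to absorb the logarithms. For $t>t_0$, use $|V|\leq1$, the inequality $t^{i/\ell}\leq t_0^{-r}t^r$ for $i\leq\ell r$, and $(1+|\log t|)^d\leq C(1+t)$.

By Fubini's theorem, $Z(\lambda)$ and the coordinates of $Z(\lambda)(m(\lambda)-x^*)$ are the integrals $\lambda\int_0^\infty e^{-\lambda t}V_l(t)\,dt$. This transform maps $t^\gamma p(\log t)$ to
\[
\lambda^{-\gamma}\int_0^\infty e^{-y}y^\gamma p(\log y-\log\lambda)\,dy,
\]
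which is $\lambda^{-\gamma}$ times a polynomial in $\log\lambda$ of the same degree as $p$. For $\lambda\geq1$, it maps the right side of~\eqref{trunc} to at most $(Cr)^r\lambda^{-\alpha-r}$. Taking $\lambda=2^j$ gives~\eqref{exp}. Finally, $P_0$ is nonzero and $b_j>0$, so the leading coefficient of $P_0$ is positive.
\end{proof}

The polynomial $P_0$ need not be constant. For example, $y_1^2y_2^2+y_1^8+y_2^8$ has sublevel volumes of order $t^{1/2}\log(1/t)$. The quotient $a_j/b_j$ then involves rational functions of $j$, which~\eqref{kill} does not remove. We therefore extrapolate $a_j$ and $b_j$ separately. This requires estimates of $\alpha$ and $f^*$, which we extract from the averages $\overline W_j$.

The algorithm does not know $\ell$ or $d$. It uses an integer $Q$ that eventually is a multiple of $\ell$ and exceeds $d$. For large $N$, let
\[
Q=\text{the largest factorial not exceeding }\log\log\log N,\qquad r=\bigl\lceil\sqrt{\log N}\,\bigr\rceil.
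\]
Let $\Gamma$ list the numbers $i/Q$, $1\leq i\leq Qr$, each of them $Q$ times. Its length is $M=Q^2r$. Define $R$ and $\omega_j$ by~\eqref{R}, with $\omega_j=0$ for $j>M$, and put
\[
(z-1)^QR(z)=\sum_{j=0}^{M+Q}\tilde\omega_jz^j.
\]
The weights $\tilde\omega_j$ annihilate the same sequences as in~\eqref{kill}, and also all polynomials of degree less than $Q$.

\begin{algo}[Extrapolated search without structural information]\label{Alg2}\leavevmode
\begin{enumerate}
\item Set $J=2M$. Run stages $j=0,\ldots,J$ with parameters~\eqref{budget} and the uniform density on $\X$. Set $\hat\zeta_j=\prod_{i<j}\overline W_i$.
\item Set $\bar f=-2^{-J}\log\hat\zeta_J$. Let $\hat\alpha$ be a multiple of $1/Q$ nearest to $-M^{-1}\log_2\bigl(e^{2^M\bar f}\hat\zeta_M\bigr)$.
\item Define $y_j(\tau)=2^{\hat\alpha j}e^{2^j\tau}\hat\zeta_j$ and $G(\tau)=\sum_j\tilde\omega_jy_j(\tau)$. Let $\hat f$ minimize $|G|$ on the interval $I=\{\tau:|\tau-\bar f|\leq2^{-3M/2}\}$.
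\item Return $\hat f$ and
\[
\hat x=\frac{\sum_j\omega_jy_j(\hat f)\,\hat m_j}{\sum_j\omega_jy_j(\hat f)}.
\]
\end{enumerate}
\end{algo}

The next lemma shows that the weights amplify noise very little, while they damp the remainder in~\eqref{exp} at a rate quadratic in $r$.

\begin{lemma}\label{L42}
Put $\bar\omega_j=|\omega_j|+|\tilde\omega_j|$ and $\Lambda=e^{CQ^2}$, for a large absolute constant $C$. Then
\begin{gather}
\sum_j\bar\omega_j\,(1+2^{j-M})(1+|j-M|)\leq\Lambda,\label{w1}\\
\sum_j\bar\omega_j2^{-rj}\leq\Lambda\,2^{M-Mr/2},\qquad \sum_j\tilde\omega_j2^j\geq2^M.\label{w2}
\end{gather}
\end{lemma}

\begin{proof}
Both polynomials have only positive roots, so their coefficients alternate in sign. For $z>0$ this gives
\[
\sum_j\bar\omega_jz^j=\bigl(1+(1+z)^Q\bigr)\prod_{\gamma\in\Gamma}\frac{z+2^{-\gamma}}{1-2^{-\gamma}}.
\]
Let $\Pi=\prod_{\gamma\in\Gamma}(1+2^{1-\gamma})/(1-2^{-\gamma})$. The logarithm of each factor is decreasing in $\gamma$, and so
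\[
\log\Pi\leq Q^2\int_0^\infty\log\frac{1+2^{1-\gamma}}{1-2^{-\gamma}}\,d\gamma\leq CQ^2.
\]
Taking $z=1/2$ gives $\bar\omega_j\leq2^{Q+1}\Pi\,2^{j-M}$, and summing over $j\leq M+Q$ proves~\eqref{w1}. For $z=2^{-r}$, each numerator is at most $2^{1-\gamma}$, and $\sum_{\gamma\in\Gamma}\gamma\geq Mr/2$. This proves the first part of~\eqref{w2}. The last sum equals $R(2)$, a product of $M$ factors that are each at least $2$.
\end{proof}

We now have everything needed for the main result.

\begin{theorem}\label{T2}
Let Assumptions~\ref{A1} and~\ref{A3} hold, and let the noise satisfy~\eqref{noise} or~\eqref{noise2}. There are $C$ and $N_0$, depending on $f$ and $c_0$, with the following property. For all $N\geq N_0$, Algorithm~\ref{Alg2} uses at most $N$ samples in expectation and, with probability at least $1-C/\sqrt{\log N}$,
\[
\|\hat x-x^*\|+|\hat f-f^*|\leq N^{-1/2}\exp\bigl(\sqrt{\log N}\,\log\log N\bigr).
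\]
\end{theorem}

\begin{proof}
Take $N$ so large that $\ell$ divides $Q$ and $Q\geq d$. Note that $\Lambda=M^{o(1)}$ and $2^M=N^{o(1)}$.

\textbf{Step 1: the exact sequences.} Lemma~\ref{L41} with $r=1$ gives $b_j=P_0(j)+O(2^{-j/(2\ell)})$. Since every $b_j$ is positive, $b_j$ is bounded above and below by constant multiples of $(1+j)^{\deg P_0}$. In particular, for $0\leq j\leq2M$,
\begin{equation}\label{slow}
c\leq b_j\leq Cb_M,\qquad \Bigl|\frac{b_j}{b_M}-1\Bigr|\leq C\,\frac{1+|j-M|}{M}.
\end{equation}
The last bound follows from the mean value theorem for $P_0$ when $j\geq M/2$, and from the first bound when $j<M/2$.

Now use~\eqref{exp} with the algorithm's value of $r$. The weights $\omega_j$ annihilate every term of the expansion of $a_j$, and the weights $\tilde\omega_j$ annihilate every term of the expansion of $b_j$. By~\eqref{w2},
\begin{equation}\label{bias}
\Bigl\|\sum_j\omega_ja_j\Bigr\|+\Bigl|\sum_j\tilde\omega_jb_j\Bigr|\leq(Cr)^r\Lambda\,2^{M-Mr/2}\leq N^{-1}.
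\end{equation}
The last inequality holds for large $N$ because $Mr=Q^2r^2\geq Q^2\log N$ and $Q\to\infty$.

\textbf{Step 2: the sampling errors.} Stage $j$ satisfies the hypothesis of Lemma~\ref{L22} with $\rho=Z(2^j)\geq c2^{-\alpha J}$. Also $K_j\geq cN4^{-J}$ and $Z(2^{j+1})/Z(2^j)\geq c$. Apply~\eqref{stage} with $s=M$ to all stages and all coordinates of $x$, and multiply the resulting estimates of $\overline W_i$. With probability at least $1-C/M$, we obtain, for all $j\leq J$,
\begin{equation}\label{sample}
\|\hat m_j-m(2^j)\|\leq\varepsilon,\qquad \hat\zeta_j=\kappa\,e^{-2^jf^*}Z(2^j)(1+\theta_j),\qquad|\theta_j|\leq\varepsilon,
\end{equation}
where $\kappa=e^{f^*}/Z(1)$ and $\varepsilon=2^{CM}N^{-1/2}$. We work on this event from now on.

\textbf{Step 3: the preliminary estimates.} By~\eqref{slow} and~\eqref{sample}, $\bar f=f^*+O(M4^{-M})$. Hence $f^*\in I$, and $|\tau-f^*|\leq2^{1-3M/2}$ for all $\tau\in I$. Moreover,
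\[
\log_2\bigl(e^{2^M\bar f}\hat\zeta_M\bigr)=-\alpha M+O(\log M).
\]
As $\alpha$ is a multiple of $1/Q$ and $Q\log M=o(M)$, it follows that $\hat\alpha=\alpha$. Consequently,
\begin{equation}\label{y1}
y_j(\tau)=\kappa\,b_j\,e^{2^j(\tau-f^*)}(1+\theta_j).
\end{equation}
For $\tau\in I$ and $j\leq M+Q$, we have $2^j|\tau-f^*|\leq1/M$ and $\varepsilon\leq1/M$. So~\eqref{slow} gives
\begin{equation}\label{y2}
y_j(\tau)=\kappa\,b_M\Bigl(1+O\Bigl(\frac{1+|j-M|}{M}\Bigr)\Bigr).
\end{equation}

\textbf{Step 4: the optimal value.} By~\eqref{y2}, \eqref{w1}, and~\eqref{w2}, on $I$ we have
\[
G'(\tau)=\sum_j\tilde\omega_j2^jy_j(\tau)\geq\kappa\,b_M2^M\bigl(1-C\Lambda/M\bigr)\geq\tfrac12\kappa\,b_M2^M.
\]
By~\eqref{y1}, \eqref{bias}, \eqref{slow}, and~\eqref{w1}, we also have $|G(f^*)|\leq C\kappa\,b_M\Lambda\varepsilon$. Since $|G(\hat f)|\leq|G(f^*)|$, the mean value theorem yields
\begin{equation}\label{fhat}
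|\hat f-f^*|\leq C\Lambda\varepsilon\,2^{-M}.
\end{equation}

\textbf{Step 5: the minimizer.} By~\eqref{y2} and~\eqref{w1}, the denominator of $\hat x$ equals $\kappa b_M(1+o(1))$. For $j\leq M$, \eqref{y1} and~\eqref{fhat} give $y_j(\hat f)=\kappa b_j(1+O(\Lambda\varepsilon))$. Together with~\eqref{sample}, this shows that
\[
\sum_j\omega_jy_j(\hat f)(\hat m_j-x^*)=\kappa\sum_j\omega_ja_j+O(\kappa\,b_M\Lambda^2\varepsilon).
\]
By~\eqref{bias}, we conclude that $\|\hat x-x^*\|\leq C\Lambda^2\varepsilon$. Both errors are therefore at most $2^{CM}N^{-1/2}$. Finally, $M\geq\sqrt{\log N}$ and $M=o(\sqrt{\log N}\,\log\log N)$, which gives the stated probability and error.
\end{proof}

If, in addition, $f$ has a Lipschitz gradient near an interior point $x^*$, then Theorem~\ref{T2} gives $\|\nabla f(\hat x)\|\leq N^{-1/2+o(1)}$ and $f(\hat x)-f^*\leq N^{-1+o(1)}$ with probability tending to one. No assumption on the Hessian is needed.

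\section{Concluding remarks}\label{s5}

A sequential test cannot make a single comparison near a quadratic minimum cheaper than $\delta^{-4}$. Our results show that such a comparison need never be made. Many coarse tests, followed by averaging and extrapolation, locate the minimizer at the smooth minimax rate for nondegenerate piecewise smooth problems, and at a nearly parametric rate for every well-posed subanalytic problem.

The scope of these results is limited in three ways. First, Theorem~\ref{T2} cannot be made uniform. Under Gaussian noise, the functions $y^4$ and $y^4+cN^{-1/2}y$ on a bounded interval cannot be told apart reliably with $N$ samples, and their minimizers are of the order of $N^{-1/6}$ apart. The uniform guarantee is that of Theorem~\ref{T1}.

Second, the theorems identify exponents and do not give practical sample sizes. The search is global, so the constants can be exponential in $n$, and the integer $Q$ grows extremely slowly. We have not tested the algorithms numerically.

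Third, the output is an estimate of $x^*$ and may be infeasible when $x^*$ lies on a hidden boundary. At a kink, the gap $f(\hat x)-f^*$ can be of the same order as $\|\hat x-x^*\|$, so we claim no better rate for that gap.

It remains open whether one algorithm can attain both rates without knowing $p$, and whether Theorem~\ref{T2} extends to problems with many global minimizers.

\begin{thebibliography}{99}\small
\bibitem{ACPT} A. Akhavan, E. Chzhen, M. Pontil, and A. B. Tsybakov, \emph{Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm}, J. Mach. Learn. Res., 25 (2024).
\bibitem{ACT} S. Astete-Morales, M.-L. Cauwet, and O. Teytaud, \emph{Evolution strategies with additive noise: a convergence rate lower bound}, in Foundations of Genetic Algorithms, 2015.
\bibitem{Bach} F. Bach, \emph{On the effectiveness of Richardson extrapolation in data science}, SIAM J. Math. Data Sci., 3 (2021).
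\bibitem{BP} F. Bach and V. Perchet, \emph{Highly-smooth zero-th order online optimization}, in Conference on Learning Theory, 2016.
\bibitem{BBM} R. C. Ball, J. Branke, and S. Meisel, \emph{Optimal sampling for simulated annealing under noise}, INFORMS J. Comput., 30 (2018).
\bibitem{Barker} A. A. Barker, \emph{Monte Carlo calculations of the radial distribution functions for a proton-electron plasma}, Aust. J. Phys., 18 (1965).
\bibitem{BGZ} E. Belitser, S. Ghosal, and H. van Zanten, \emph{Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function}, Ann. Statist., 40 (2012).
\bibitem{BPRF} A. Beskos, O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead, \emph{Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes}, J. R. Stat. Soc. Ser. B, 68 (2006).
\bibitem{Chen} H. Chen, \emph{Lower rate of convergence for locating a maximum of a function}, Ann. Statist., 16 (1988).
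\bibitem{CM} R. Cluckers and D. J. Miller, \emph{Stability under integration of sums of products of real globally subanalytic functions and their logarithms}, Duke Math. J., 156 (2011).
\bibitem{CLR} G. Comte, J.-M. Lion, and J.-P. Rolin, \emph{Nature log-analytique du volume des sous-analytiques}, Illinois J. Math., 44 (2000).
\bibitem{DRV} A. Ding, F. Rinaldi, and L. N. Vicente, \emph{Sequential test sampling for stochastic derivative-free optimization}, arXiv:2509.14505, 2025.
\bibitem{vdD} L. van den Dries, \emph{A generalization of the Tarski--Seidenberg theorem, and some nondefinability results}, Bull. Amer. Math. Soc., 15 (1986).
\bibitem{survey} K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro, \emph{Direct-search methods in the year 2025: theoretical guarantees and algorithmic paradigms}, arXiv:2403.05322.
\bibitem{Fabian} V. Fabian, \emph{Stochastic approximation of minima with improved asymptotic speed}, Ann. Math. Statist., 38 (1967).
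\bibitem{FM} A. V. Fiacco and G. P. McCormick, \emph{Nonlinear Programming: Sequential Unconstrained Minimization Techniques}, Wiley, 1968.
\bibitem{JNR} K. G. Jamieson, R. D. Nowak, and B. Recht, \emph{Query complexity of derivative-free optimization}, in Advances in Neural Information Processing Systems, 2012.
\bibitem{JPW} S. J. Jun, J. Pinkse, and Y. Wan, \emph{Classical Laplace estimation for $\sqrt[3]{n}$-consistent estimators: improved convergence rates and rate-adaptive inference}, J. Econometrics, 187 (2015).
\bibitem{Lewis} A. S. Lewis, \emph{Active sets, nonsmoothness, and sensitivity}, SIAM J. Optim., 13 (2002).
\bibitem{MT} K. L. Mengersen and R. L. Tweedie, \emph{Rates of convergence of the Hastings and Metropolis algorithms}, Ann. Statist., 24 (1996).
\bibitem{Pincus} M. Pincus, \emph{A closed form solution of certain programming problems}, Oper. Res., 16 (1968).
\bibitem{PT} B. T. Polyak and A. B. Tsybakov, \emph{Optimal order of accuracy of search algorithms in stochastic optimization}, Probl. Inf. Transm., 26 (1990).
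\bibitem{RS} A. Ramdas and A. Singh, \emph{Optimal rates for stochastic convex optimization under Tsybakov noise condition}, in International Conference on Machine Learning, 2013.
\bibitem{Wald} A. Wald, \emph{Sequential Analysis}, Wiley, 1947.
\bibitem{Watanabe} S. Watanabe, \emph{Algebraic Geometry and Statistical Learning Theory}, Cambridge University Press, 2009.
\bibitem{ZS} Z. Zhou and J. C. Spall, \emph{Blind random search with noisy measurements: almost sure convergence and convergence rates}, arXiv:2610.33302, 2026.
\end{thebibliography}

\appendix
\section{Appendix (Lower bounds)}

The following bounds are classical; the first is that of~\cite{Chen,PT}. We include the two-point argument in order to match our formulation, with an expected budget and errors in probability.

\begin{proposition}
Let the noise satisfy~\eqref{noise}, and consider methods that use at most $N$ samples in expectation.
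\begin{enumerate}
\item[(i)] There is $L=L(n,p)$ such that every method has error greater than $cN^{-(p-1)/(2p)}$, with probability at least $3/8$, on some function satisfying Assumption~\ref{A2} with $k=0$ and this $L$.
\item[(ii)] No sequence of methods has $\sqrt N\|\hat x-x^*\|\to0$ in probability for every quadratic $\|x-\theta\|^2$ on $\X$ with $\theta\in\X$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that two finite functions on $\X$ differ by at most $\sigma/(2\sqrt N)$. By the chain rule, the Kullback--Leibler divergence between the laws of the two runs is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. If the minimizers are more than $2\delta$ apart, the two probabilities of an error greater than $\delta$ therefore sum to at least $3/4$.

For (i), let $\bar x$ be the center of $\X$, and let $\chi$ be a smooth compactly supported function that equals the first coordinate near $0$. With $t=N^{-1/(2p)}$, take
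\[
f_\pm(x)=\|x-\bar x\|^2\pm c\,t^p\chi\bigl((x-\bar x)/t\bigr).
\]
For small $c$, these functions differ by at most $\sigma/(2\sqrt N)$, their Hessians are at least the identity, and their $C^p$ norms are bounded independently of $N$. Their minimizers are $ct^{p-1}$ apart.

For (ii), compare $\theta$ with its shift by $cN^{-1/2}$ in the first coordinate, and take $\delta=cN^{-1/2}/3$. Integrate the two-point inequality over $\theta\in[1/4,3/4]^n$. This shows that $\int_\X P_\theta(\|\hat x-\theta\|>\delta)\,d\theta$ stays bounded away from zero. If the convergence in (ii) held for every $\theta$, this integral would tend to zero by dominated convergence.
\end{proof}

\end{document}
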